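# A pathwise proof of the error bound for diffusion resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The subject of this paper is the Wasserstein error bound for diffusion resampling of Andersson and Zhao (2025). We prove it by differentiating the distance between two coupled paths and averaging only at the end. This removes Itô's formula, Hölder's inequality and the non-linear Grönwall lemma from the argument. The statement needs a correction: the bound is printed for $\mathsf W_2^2$, but it holds, with the same constants, for $\mathsf W_2$. We also settle the printed form. Under its literal hypotheses it is true, but only because they are contradictory. Once they are relaxed to admit bounded targets, it is false in general and true in the range needed for consistency.

## 1. Introduction

Let $\{(w_i,X_i)\}_{i=1}^N$ be weighted samples representing a distribution $\pi$ on $\mathbb R^d$. Diffusion resampling turns them into unweighted samples by running a reverse diffusion from a reference $\pi_{\rm ref}$, with a score estimated from the samples. Its main guarantee (Andersson and Zhao, 2025, Proposition 1) compares the law $\widetilde q_t$ of this process with the law $q_t$ of the exact reversal:

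$$
\mathsf W_2^2(\widetilde q_t,q_t)\le e^{b^2(C_{\rm ref}-2C_p)t}\,\mathsf W_2^2(p_T,\pi_{\rm ref})+2b^2N^{-r}\,\overline C_e(t,T). \tag{1}
$$

We refer to that paper as AZ and recall its notation below.

One family of proofs for such bounds follows the mean square distance between two processes sharing their noise. The score error then enters through a cross term. Tang and Zhao (2024) absorb this term at the price of a free parameter in the exponent. AZ use Hölder's inequality, which leaves a non-linear integral inequality. Solving that inequality bounds the *root* mean square distance, and the root is missing from (1).

A second family differentiates $\mathsf W_2$ along two Fokker–Planck equations (Kwon et al., 2022). The resulting inequality is linear, but it needs optimal transport calculus and regularity of the estimated score.

Neither device is necessary. Along a single path the distance already obeys a linear differential inequality, as in the classical defect estimate for ordinary differential equations (Dahlquist, 1959). We obtain the following.

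- We give a short, elementary proof of (1) with $\mathsf W_2$ in place of $\mathsf W_2^2$ on both sides, adding no hypothesis (Proposition 1).
- We prove (1) as printed when $t\ge 1/(b^2C_p)$ and its last term is at most $1/2$ (Proposition 2). Consistency follows for all constants allowed by AZ (Corollary 1).
- We justify the correction. The literal hypotheses of (1) cannot be met (Proposition 3). Once they are relaxed, neither restriction in Proposition 2 can be dropped (Proposition 4).

Table 1 collects these conclusions.

## 2. Diffusion resampling

Fix $b>0$ and a non-random reference $\pi_{\rm ref}$. The forward process is

$$
dX(u)=b^2\nabla\log\pi_{\rm ref}(X(u))\,du+\sqrt2\,b\,dW(u),\qquad X(0)\sim\pi, \tag{2}
$$

with marginals $p_u$ and transition densities $p_{u|0}$. For a horizon $T$, put

$$
F(x,t)=b^2\bigl[-\nabla\log\pi_{\rm ref}(x)+2\nabla\log p_{T-t}(x)\bigr].
$$

The exact reversal (Anderson, 1982) is

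$$
dU(t)=F(U(t),t)\,dt+\sqrt2\,b\,dW(t),\qquad U(0)\sim p_T. \tag{3}
$$

The resampler starts from $\pi_{\rm ref}$ and replaces $\nabla\log p_u$ by the ensemble score

$$
s_N(x,u)=\nabla\log\sum_{i=1}^Nw_i\,p_{u|0}(x\mid X_i).
$$

It therefore solves

$$
d\widetilde U(t)=\bigl[F(\widetilde U(t),t)-2b^2\varepsilon_t\bigr]dt+\sqrt2\,b\,dW(t),\qquad \widetilde U(0)\sim\pi_{\rm ref}, \tag{4}
$$

where $\varepsilon_t=\nabla\log p_{T-t}(\widetilde U(t))-s_N(\widetilde U(t),T-t)$. We write $q_t$ and $\widetilde q_t$ for the laws of $U(t)$ and $\widetilde U(t)$.

## 3. Convergence analysis

We keep the framework of AZ. The target has a finite second moment, densities at positive times are smooth and positive, the equations have strong solutions, and $q_t=p_{T-t}$. The samples, the Brownian motion and the pair of initial values are independent. We require the usual Lipschitz and linear growth bounds on $F$ only on each $[0,t]$ with $t<T$. Section 4.1 explains this relaxation.

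Write $\|Y\|_2=\mathbb E[|Y|^2]^{1/2}$. Write $\nu\preceq c$ if $\langle\nabla\log\nu(x)-\nabla\log\nu(y),x-y\rangle\le-c|x-y|^2$ for all $x,y$.

**Assumption 1 (Drift).** The map $\nabla\log\pi_{\rm ref}$ is $C_{\rm ref}$-Lipschitz, $\pi_{\rm ref}\preceq C_{\rm ref}^-$, and $p_u\preceq C_p$ for $u>0$. The constants are positive and satisfy $2C_p<C_{\rm ref}<2C_{\rm ref}^-+2C_p$.

**Assumption 2 (Score error).** For some $r>0$ and some positive non-increasing function $C_e$, we have $\|\varepsilon_t\|_2\le N^{-r}C_e(T-t)$ whenever $0\le t<T$.

Assumption 2 is the estimate that the proof in AZ uses. They postulate

$$
\sup_x\|\nabla\log p_u(x)-s_N(x,u)\|_2\le N^{-r}C_e(u),\qquad u>0, \tag{5}
$$

together with independence of the samples from the SDEs. Conditioning on $\widetilde U(t)$ then gives Assumption 2. That independence is a real restriction, since $\widetilde U$ is built from the samples. It holds for deterministic samples, and it is not needed if (5) holds with the supremum inside the norm.

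We abbreviate

$$
z=b^2(C_{\rm ref}-2C_p),\qquad \overline C_e(t,T)=\int_0^te^{z(t-\tau)}C_e(T-\tau)\,d\tau,
$$

$$
\Delta=\mathsf W_2(p_T,\pi_{\rm ref}),\qquad B=2b^2N^{-r}\overline C_e(t,T).
$$

Thus (1) reads $\mathsf W_2^2(\widetilde q_t,q_t)\le e^{zt}\Delta^2+B$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For every $t\in[0,T)$,*

$$
\mathsf W_2(\widetilde q_t,q_t)\le e^{zt}\Delta+B. \tag{6}
$$

*Proof.* Given in Appendix A. ∎

After squaring, the score term in (6) has order $N^{-2r}$, against $N^{-r}$ in (1). The initial error, however, carries the factor $e^{2zt}$. The next result recovers the printed factor $e^{zt}$ once $t$ is not small.

**Proposition 2.** *Let Assumptions 1 and 2 hold. If $1/(b^2C_p)\le t<T$ and $B\le1/2$, then (1) holds as printed.*

*Proof.* Given in Appendix B. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $0<c<r$. If $1/(b^2C_p)\le t<T$, $N^{r-c}\ge\overline C_e(t,T)$ and $N^c\ge4b^2$, then*

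$$
\mathsf W_2^2(\widetilde q_t,q_t)\le2b^2N^{-c}+e^{zt-2b^2C_{\rm ref}^-T}\,\mathsf W_2^2(\pi,\pi_{\rm ref}).
$$

*In particular, let $T=t+\delta$ with $\delta>0$ fixed, and let $N=N(t)\to\infty$ satisfy $N^{r-c}\ge\overline C_e(t,T)$. Then $\mathsf W_2(\widetilde q_t,q_t)\to0$ as $t\to\infty$.*

*Proof.* Given in Appendix C. ∎

This is the consistency statement of AZ, with the requirement $N\to\infty$ made explicit.

**Remark 1.** The proof of Proposition 1 takes a norm only in its last step. It therefore gives the same bound in $\mathsf W_l$ for every $l\ge1$, provided the score error is measured in $L^l$.

## 4. Limits of the squared bound

Whether (1) holds for all $t$ and $N$ depends on how the growth condition on $F$ is read. We treat two readings in turn.

### 4.1. Linear growth up to the terminal time

AZ impose the textbook growth condition on (3). Taken literally, it has one constant for the whole time interval.

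**Proposition 3.** *Let Assumption 1 hold, and suppose that $|F(x,t)|/(1+|x|)$ is bounded on $\mathbb R^d\times[0,T)$. Then, for any $N$ and any weighted samples, the supremum in (5) is infinite for all sufficiently small $u>0$.*

*Proof.* Given in Appendix D. ∎

This proves the printed proposition under its literal hypotheses, but vacuously. The cause is that a briefly diffused finite sample has much lighter tails than such a target.

### 4.2. Truncated Gaussian target

The relaxed condition of Section 3 does admit examples. Take $d=b=1$ and $\pi_{\rm ref}=\mathrm N(0,1)$. For $M\ge2$, let $\pi$ be $\mathrm N(0,M^2)$ conditioned on $[-M,M]$. Use equal weights, and let the $X_i$ be either independent draws from $\pi$ or its quantiles at levels $(i-\frac12)/N$.

**Proposition 4.** *For both choices of samples, Assumptions 1 and 2 and the bound (5) hold with $C_{\rm ref}=C_{\rm ref}^-=1$, $C_p=M^{-2}$ and $r=1/4$. Moreover:*

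*(a) Let $t=1$ and $T=2$, and for each $M$ take any $N$ with $B\le1/2$. Then (1) fails for large $M$, and the ratio of the two sides of (6) tends to $1$ as $M\to\infty$.*

*(b) After a dilation of space, the quantile example violates (1) at some $t\ge1/(b^2C_p)$.*

*Proof.* Given in Appendix E. ∎

The quantile samples are deterministic, so they also satisfy the independence hypothesis of AZ.

## 5. Related work

The setting, the shared Brownian motion and the constants in (6) are due to AZ. Shared noise is standard in Wasserstein analyses of diffusion models, and so is measuring the score error along the approximate process (Gao et al., 2023; Tang and Zhao, 2024). Beyler and Bach (2025) propagate unsquared $L^2$ errors in discrete time, which is close in spirit to our argument. They and Zhou (2026) explain why it matters along which process the score error is measured.

We claim no novelty for the pathwise estimate itself. It goes back to Dahlquist (1959); see Hairer et al. (1993, Section I.10). Legoll et al. (2016), among others, note it for equations with additive noise. Appendix B rests on inequalities of Wang (2011) and Otto and Villani (2000). Dupuis et al. (2026) also use the latter for diffusion models. We know of no earlier correction of (1).

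## 6. Conclusion

The error bound for diffusion resampling follows from one linear differential inequality and Minkowski's inequality. Its correct general form is (6), which is asymptotically attained. The squared form survives at large times and small score errors, and this suffices for consistency.

**Limitations and future work.** The simplification concerns (6), which is what the argument of AZ actually yields. Proposition 2 uses two classical inequalities and is less elementary. Assumption 2 remains a hypothesis outside our example, and we do not derive it from (5) alone for random samples. A reference fitted to the samples is not covered.

## A. Proof of Proposition 1

Assumption 1 gives

$$
\langle F(x,\tau)-F(y,\tau),x-y\rangle\le z|x-y|^2. \tag{7}
$$

Couple $U(0)$ and $\widetilde U(0)$ optimally, and drive (3) and (4) by the same $W$. The noise cancels in $h=U-\widetilde U$, so each path of $h$ is continuously differentiable. Wherever $h_\tau\ne0$,

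$$
\frac{d}{d\tau}\bigl(e^{-z\tau}|h_\tau|\bigr)=e^{-z\tau}\Bigl(\frac{\langle h_\tau,h'_\tau\rangle}{|h_\tau|}-z|h_\tau|\Bigr)\le2b^2e^{-z\tau}|\varepsilon_\tau|.
$$

Integrate up to $t$ from the last zero of $h$ in $[0,t]$, or from $0$ if there is none:

$$
|h_t|\le e^{zt}|h_0|+2b^2\int_0^te^{z(t-\tau)}|\varepsilon_\tau|\,d\tau. \tag{8}
$$

Minkowski's inequality and Assumption 2 give $\mathsf W_2(\widetilde q_t,q_t)\le\|h_t\|_2\le e^{zt}\Delta+B$. ∎

## B. Proof of Proposition 2

We use two published inequalities.

**Log-Harnack inequality** (Wang, 2011, Theorem 1.1(1), with $K=2z$ and $\lambda^2=2b^2$). Let the drift in (3) be Lipschitz in $x$, uniformly on $[0,t]$, and satisfy (7) with $z>0$. Put $P_tf(x)=\mathbb E[f(U(t))\mid U(0)=x]$. For bounded measurable $f\ge1$,

$$
P_t\log f(y)\le\log P_tf(x)+\frac{z|x-y|^2}{2b^2(1-e^{-2zt})}.
$$

**Talagrand's inequality** (Otto and Villani, 2000). If $\nu$ has a smooth positive density and $\nu\preceq c$ with $c>0$, then $\mathsf W_2^2(\rho,\nu)\le(2/c)\,\mathrm{KL}(\rho\,\|\,\nu)$ for every probability measure $\rho$.

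Let $\overline U$ solve the SDE in (3) from $\widetilde U(0)$ with the same $W$, and let $\overline q_t$ be its law at time $t$. Applying (8) to $\overline U-\widetilde U$ gives

$$
\|\overline U(t)-\widetilde U(t)\|_2\le B. \tag{9}
$$

Integrate the log-Harnack inequality over an optimal coupling of $x\sim p_T$ and $y\sim\pi_{\rm ref}$. By Jensen's inequality,

$$
\int\log f\,d\overline q_t-\log\int f\,dq_t\le\frac{z\Delta^2}{2b^2(1-e^{-2zt})}.
$$

By the variational formula for relative entropy, the supremum of the left side over $f$ is $\mathrm{KL}(\overline q_t\,\|\,q_t)$. Also $1-e^{-2zt}=2e^{-zt}\sinh(zt)\ge2zt\,e^{-zt}$. Since $q_t\preceq C_p$, Talagrand's inequality yields

$$
\mathsf W_2^2(\overline q_t,q_t)\le\frac{e^{zt}\Delta^2}{2b^2C_p\,t}\le\frac12e^{zt}\Delta^2.
$$

Together with (9), this gives $\mathsf W_2^2(\widetilde q_t,q_t)\le2\mathsf W_2^2(\overline q_t,q_t)+2B^2\le e^{zt}\Delta^2+B$. ∎

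## C. Proof of Corollary 1

Apply the argument of Appendix A to two solutions of (2), started from $\pi$ and from the invariant law $\pi_{\rm ref}$. There is no error term, and $-b^2C_{\rm ref}^-$ replaces $z$. Hence

$$
\Delta\le e^{-b^2C_{\rm ref}^-T}\,\mathsf W_2(\pi,\pi_{\rm ref}). \tag{10}
$$

The conditions on $N$ give $B\le2b^2N^{-c}\le1/2$, so Proposition 2 yields the stated bound. The limit follows because $z<2b^2C_{\rm ref}^-$. ∎

## D. Proof of Proposition 3

By hypothesis, $|\nabla\log p_u(x)|\le L(1+|x|)$ with one constant $L$ for all $u\in(0,T]$. Suppose that the supremum in (5) is finite at such a $u$. Then $\mathbb E|s_N(x,u)|\le L|x|+L'$ for some $L'$.

Put $\rho=\sum_iw_i\,p_{u|0}(\cdot\mid X_i)$, so that $s_N(\cdot,u)=\nabla\log\rho$. Let $A_R$ be a unit ball centred at distance $R$ from the origin, and let $Z_R$ be the average of $|\log\rho(x)-\log\rho(0)|$ over $A_R$. Integrating $s_N$ along rays gives

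$$
\mathbb EZ_R\le LR^2/2+O(R).
$$

On the other hand, the linear Grönwall inequality applied to (2) gives

$$
|X(u)|\le e^{b^2C_{\rm ref}u}\Bigl(|X(0)|+b^2u|\nabla\log\pi_{\rm ref}(0)|+\sqrt2\,b\max_{[0,u]}|W|\Bigr).
$$

Moreover, $\mathbb P(\max_{[0,u]}|W|\ge v)\le2d\,e^{-v^2/(2du)}$. For each realisation of the finitely many samples, it follows that

$$
\log\int_{A_R}\rho\le-k_uR^2+O(R),\qquad k_u=\frac{e^{-2b^2C_{\rm ref}u}}{4b^2d\,u}.
$$

By Jensen's inequality, the average of $\log\rho$ over $A_R$ obeys the same bound. Thus $\liminf_{R\to\infty}Z_R/R^2\ge k_u$, and Fatou's lemma gives $k_u\le L/2$. This is false for small $u$. ∎

## E. Proof of Proposition 4

Fix $u>0$ and put $a=e^{-u}$, $V=1-a^2$, $\kappa=a^2/V$ and $\theta=ax/V$. Let $\ell(y)\propto e^{\theta y-\kappa y^2/2}$, scaled to have maximum $1$ on $[-M,M]$. Let $\pi^N$ be the empirical measure, and let $m$ and $m_N$ be the means of the normalised measures $\ell\pi$ and $\ell\pi^N$. Then

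$$
\nabla\log p_u(x)=\frac{am-x}{V},\qquad s_N(x,u)=\frac{am_N-x}{V}.
$$

The $\theta$-derivatives of $m$ and $m_N$ are the corresponding variances, which lie in $[0,M^2]$. Both scores are therefore Lipschitz, uniformly for $u$ bounded away from $0$.

**Assumption 1.** Conditioning a normal law on an interval does not increase its variance (Brascamp and Lieb, 1976). Hence

$$
(\log p_u)''\le-\frac1V+\frac{\kappa}{V(\kappa+M^{-2})}=-\frac1{V+a^2M^2}\le-M^{-2}.
$$

Assumption 1 follows, with $z=1-2M^{-2}\in(0,1)$.

**Assumption 2 and (5).** Let $D\in(0,1]$ be the uniform distance between the distribution functions of $\pi$ and $\pi^N$. Below, $C$ denotes constants depending only on $M$.

The function $g(y)=(y-m_N)\ell(y)$ has $\pi^N(g)=0$. Since $\ell$ is unimodal, $\int_{-M}^M|g'|\le6M$. Integration by parts gives

$$
|m-m_N|\,\pi(\ell)=|(\pi-\pi^N)(g)|\le6MD.
$$

Set $\Theta=2(\kappa M+1)/\sqrt D$. For $|\theta|\le\Theta$, the function $\log\ell$ is $2\Theta$-Lipschitz on $[-M,M]$. So $\ell\ge e^{-2}$ on a subinterval of length $1/\Theta$, and therefore $|m-m_N|\le CD\Theta$.

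At $\theta=\Theta$, the normalised density $f$ of $\ell\pi$ satisfies $f'\ge\Theta f/2$. Hence

$$
\frac\Theta2(M-m)\le\int_{-M}^M(M-y)f'(y)\,dy\le1.
$$

Both means are non-decreasing in $\theta$, so for $\theta\ge\Theta$ they lie in $[M-2/\Theta-CD\Theta,\,M]$. The case $\theta\le-\Theta$ is symmetric. Since $1+\kappa=1/V$, we conclude that

$$
\sup_x|\nabla\log p_u(x)-s_N(x,u)|\le CaV^{-2}\sqrt D.
$$

For quantiles, $D=1/(2N)$. For independent draws, $\mathbb P(D>v)\le Ce^{-2Nv^2}$ (Dvoretzky et al., 1956). In both cases $\mathbb ED\le CN^{-1/2}$. This proves Assumption 2 and (5) with $r=1/4$ and $C_e(u)=Ce^{-u}(1-e^{-2u})^{-2}$.

**Part (a).** The standard deviation of $\pi$ is $\sigma M$, where $\sigma>0$ does not depend on $M$. By symmetry $F(0,\tau)=0$, so (7) gives $xF(x,\tau)\le x^2$. For the process $\overline U$ of Appendix B, Itô's formula then gives $\mathbb E\overline U(1)^2\le2e^2-1<16$.

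By (9), $\|\widetilde U(1)\|_2\le5$, whereas $\|U(1)\|_2\ge e^{-1}\sigma M$. Together with (10), this shows that

$$
\mathsf W_2(\widetilde q_1,q_1)\ge e^{-1}\sigma M-5,\qquad\Delta\le e^{-2}(\sigma M+1).
$$

The right side of (1) is at most $e^{-3}(\sigma M+1)^2+\frac12$, so (1) fails for large $M$. The right side of (6) is at most $e^{-1}(\sigma M+1)+\frac12$, so the ratio tends to $1$.

**Part (b).** Fix $M$ with $e^{-1}\sigma M\ge2$, and take $T=t+1$ and $N=1$. Then $X_1=0$, and the drift of $\widetilde U$ is $(1-2/V)x$ with $V\le1$. Itô's formula gives $\|\widetilde U(t)\|_2\le1$, so $\mathsf W_2(\widetilde q_t,q_t)\ge1$ for all $t$. By (10), we may fix $t\ge M^2$ with $e^{zt}\Delta^2\le1/2$.

Now dilate space by a factor $\lambda$. This multiplies $b$ and all distances by $\lambda$, the constants of Assumption 1 by $\lambda^{-2}$, and $C_e$ by $\lambda^{-1}$. The assumptions persist, $z$ and $b^2C_p$ are unchanged, and $B$ becomes $\lambda B$. Inequality (1) would give $\lambda^2\le\lambda^2/2+\lambda B$, which is false for large $\lambda$. ∎

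## F. Take-away messages

**Table 1.** Status of each form of the error bound.

| Statement | Growth bound on $F$ | Status |
|---|---|---|
| Unsquared bound (6) | On each $[0,t]$, $t<T$ | True and asymptotically sharp (Propositions 1 and 4) |
| Bound (1) with $t\ge1/(b^2C_p)$ and $B\le1/2$ | On each $[0,t]$, $t<T$ | True, and gives consistency (Proposition 2, Corollary 1) |
| Bound (1), unrestricted | On each $[0,t]$, $t<T$ | False (Proposition 4) |
| Bound (1) under (5), unrestricted | Uniform on $[0,T)$ | Vacuously true (Proposition 3) |
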